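# A Short Proof of the Error Bounds for Deep Stochastic Residual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Long showed that a quadratic stochastic residual controls the continuous residual of a fully nonlinear parabolic equation up to $O(h^{1/2})$, for both global training and backward regression, and that tanh networks attain this rate. We reprove their three theorems under the same hypotheses. Their attainability proof depends on a weighted solvability and trace theory from a separate paper. We replace that theory by two integrations by parts against a weight comparable to the sampling density, and we write the network target explicitly in terms of the heat semigroup. Beyond textbook material, the only inputs are Aronson's Gaussian bounds and Hornik's approximation theorem.

**Key words.** stochastic residuals, fully nonlinear parabolic equations, backward regression, neural approximation, Hopf–Lax formula

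**MSC codes.** 65M12, 65M75, 35K55, 68T07

## 1. Introduction

Neural solvers for parabolic equations minimize either a differential residual [14] or a mismatch along diffusion paths [5, 7]. The two objectives can differ even as the time step vanishes, because the first-order one-step loss retains a Hessian term [13].

Zhao and Long [15] remove this term by subtracting the quadratic Taylor increment. Their main results are a loss comparison for global training (G), an excess-loss bound for backward regression (BR), and a theorem that networks attain the resulting rate [15, Theorems 4.2–4.4]. We know of no other proof of these results.

Most of the work lies in the third theorem. Its proof regularizes the solution near the initial time, solves variable-coefficient equations to estimate Hessian increments and to correct the terminal value, and invokes a special density lemma. It imports weighted maximal regularity, a trace theorem and two energy lemmas from [11, Theorem 3.6, Corollary 4.8, Lemmas A.1–A.2]. That paper develops a much more general theory with sharp constants.

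We use no result of [11] or [15]. Section 2 fixes the setting, and the proof has three parts.

*(i) Loss bounds.* Sections 3.2 and 3.3 treat G and BR. The cell identity and the use of a smoothed residual as a competitor come from [15]. Here we only shorten the arguments and dispense with the generalized Itô formula of [9].

*(ii) An explicit target.* Section 3.4 approximates the function

$$e^{\kappa\tau\Delta}u^\star(t+\tau)+e^{\kappa(T-t)\Delta}(\widehat g_h-g),\qquad \tau=h(1-t/T),$$

for a small fixed $\kappa$. No gluing in time or variable-coefficient solver is needed. The same formula with smooth data replaces the density lemma. From [15] we retain forward smoothing through Aronson's lower bound, the use of the equation to estimate the time derivative, and the final splitting of the residual.

*(iii) A comparable weight.* Section 3.5 proves the two linear estimates that this construction requires. Up to a bounded factor, the sampling density satisfies a differential inequality of Li–Yau type [10], and each estimate follows from one weighted energy identity. This step replaces the input from [11].

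## 2. Problem setting and stochastic residuals

Write $D=D_x$, $J^2v=(v,Dv,D^2v)$ and $\mathscr H_v(t,x)=\mathscr H(t,x,J^2v(t,x))$. The equation and the sampling diffusion are

$$\mathcal R(u^\star):=\partial_tu^\star+\mathscr H_{u^\star}=0\ \text{ on }(0,T)\times\mathbb R^d,\qquad u^\star(T)=g,$$

$$dX_t=b(t,X_t)\,dt+a(t,X_t)^{1/2}\,dW_t.$$

The initial value $X_0$ is independent of $W$ and has an arbitrary law. Let $(\mathcal F_t)$ be the augmented filtration of $(X_0,W)$, let $\mu_t$ be the law of $X_t$, and put $\nu=dt\,\mu_t(dx)$.

**Assumption 2.1** (as in [15]). The matrix $a$ is symmetric, $\lambda I\preceq a\preceq\Lambda I$ with $\lambda>0$, and $|b|\le B$. With $\varrho=|x-y|+|t-s|^{1/2}$,

$$|a(t,x)-a(s,y)|+|b(t,x)-b(s,y)|\le L\varrho,$$

$$|\mathscr H(t,x,j)-\mathscr H(s,y,\tilde j)|\le L_{\mathscr H}\big[|j-\tilde j|+(1+|j|+|\tilde j|)\varrho\big].$$

Also $R_{\mathscr H}:=\|\mathscr H(\cdot,\cdot,0)\|_{L^2(\nu)}<\infty$ and $g\in H^1(\mu_T)$.

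This assumption holds throughout. We identify a field $f$ with the process $f(t,X_t)$, and set

$$\|Y\|^2=\int_0^T\mathbb E|Y_t|^2dt,\qquad \|f\|_{\mathbb X}^2=\|f\|^2+\|\partial_tf\|^2+\|Df\|^2+\|D^2f\|^2,$$

$$E(f)=\|f\|_{\mathbb X}+\|Df\|_{\mathbb X}.$$

Derivatives are weak. An interval subscript restricts the time integrals.

### 2.1. Losses and the regularity budget

Let $h=T/N\le1$ with $N\ge2$. Put $t_i=ih$, $I_i=(t_i,t_{i+1})$, $X_i=X_{t_i}$ and $\Delta X_i=X_{i+1}-X_i$. Fix $\varpi\in[0,1]$, which we suppress from the notation. The quadratic residual is

$$\begin{aligned}Z_i(\phi;\psi)={}&\psi(X_{i+1})-\phi(X_i)-D\phi(X_i)\cdot\Delta X_i-\tfrac12D^2\phi(X_i):\Delta X_i\Delta X_i^\top\\&+h(1-\varpi)\mathscr H_\phi(t_i,X_i)+h\varpi\,\mathscr H_\psi(t_{i+1},X_{i+1}).\end{aligned}$$

Set $Z_i(v)=Z_i(v(t_i);v(t_{i+1}))$ and $\mathcal T(v)=\lambda_T\|v(T)-g\|_{H^1(\mu_T)}^2$, where $\lambda_T>0$. The continuous, global and excess losses are

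$$\mathcal L(v)=\frac1T\|\mathcal R(v)\|^2+\mathcal T(v),\qquad \mathcal L_h(v)=\frac1{Th}\sum_{i<N}\mathbb E|Z_i(v)|^2+\mathcal T(v),$$

$$\eta_i(v)=\mathbb E|Z_i(v)|^2-\inf_{\phi\in\mathcal S_i}\mathbb E|Z_i(\phi;v(t_{i+1}))|^2,$$

where $\mathcal S_i=\{\phi\in C^2(\mathbb R^d):J^2\phi\in L^2(\mu_{t_i})\}$.

For a process $Y$, let $Y^-$ and $Y^+$ equal $Y_{t_i}$ and $Y_{t_{i+1}}$ on $I_i$. For $r=\mathcal R(v)$, let $\bar r$ equal $c_i=\mathbb E[h^{-1}\int_{I_i}r\,dt\mid\mathcal F_{t_i}]$ on $I_i$. Thus $\bar r$ is the orthogonal projection of $r$ onto the step processes that are $\mathcal F_{t_i}$-measurable on $I_i$. Define

$$\omega_h(Y)=\|Y-Y^-\|^2+\|Y-Y^+\|^2,\qquad A_h(v)=\|r-\bar r\|^2,$$

$$\mathfrak E_h(v)^2=E(v)^2+h^{-1}\big[\omega_h(D^2v)+A_h(v)\big].$$

Constants $c,C>0$ depend only on $d,T,\lambda_T,\lambda,\Lambda,B,L,L_{\mathscr H}$. A constant $C_h$ may also depend on $h$.

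### 2.2. Classical inputs

The generator of $X$ is $\frac12\operatorname{div}(aD)+\tilde b\cdot D$, and $\tilde b=b-\frac12\operatorname{div}a$ is bounded. We quote two theorems.

*Gaussian bounds* [1, Theorems 7 and 10]. For some $C_0\ge1$ depending only on the constants above, the transition density satisfies

$$C_0^{-1}\tau^{-d/2}e^{-C_0|x-y|^2/\tau}\le p(t,x;t+\tau,y)\le C_0\tau^{-d/2}e^{-|x-y|^2/(C_0\tau)}.\tag{2.1}$$

*Network approximation* [6, Theorem 4]. Let $\mu$ be a finite measure on $\mathbb R^n$ and $Q\in C_b^3(\mathbb R^n)$. Tanh networks with one hidden layer approximate $Q$ and its derivatives up to order three simultaneously in $L^2(\mu)$.

By (2.1), the density $m(t,x)$ of $\mu_t$ is bounded above, and locally bounded below, on $[s,T]\times\mathbb R^d$ for each $s>0$. Spatial cutoff, reflection in time and mollification therefore make $C_c^\infty(\mathbb R^{1+d})$ dense for $\|\cdot\|_{\mathbb X,(s,T)}$ and for $E_{(s,T)}$. Likewise, $C_c^\infty(\mathbb R^d)$ is dense in $H^2(\mu_T)$.

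For $t>0$, the slice $f(t)$ means the usual unweighted local trace [3, Section 5.9]. For $t\ge s$, the two norms control it in $H^1_{\rm loc}$ and $H^2_{\rm loc}$, respectively. Passing to the limit in Itô's formula gives, when $\|f\|_{\mathbb X}<\infty$,

$$df(t,X_t)=\mathcal Af\,dt+Df\cdot dX_t,\qquad \mathcal A=\partial_t+\tfrac12a:D^2,\tag{2.2}$$

on every $[s,T]$ with $s>0$. For continuous $f$ we may let $s\downarrow0$.

Cauchy–Schwarz and the Itô isometry give, for adapted $P,Q$ and $I=(s,s')$,

$$\mathbb E\Big|\int_IP\,dt+\int_IQ\cdot dX\Big|^2\le C\big[(s'-s)\|P\|_I^2+\|Q\|_I^2\big].\tag{2.3}$$

Also $\mathbb E[|X_{s'}-X_s|^4\mid\mathcal F_s]\le C(s'-s)^2$. Write $j_t=J^2f(t,X_t)$. Changing first the jet and then the base point in $\mathscr H$, we obtain

$$\mathbb E|\mathscr H_f(s',X_{s'})-\mathscr H_f(s,X_s)|^2\le C\,\mathbb E|j_{s'}-j_s|^2+C(s'-s)(1+\mathbb E|j_s|^2).\tag{2.4}$$

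Apply this on $(t_i,t)$ and $(t,t_{i+1})$, and use $\|j^-\|\le\|j\|+\|j-j^-\|$. The result is

$$\omega_h(\mathscr H_f)\le C\omega_h(J^2f)+Ch(1+E(f)^2).\tag{2.5}$$

## 3. Population error analysis

### 3.1. Main results

In the first two theorems, $J^2v$ is continuous on $[0,T]\times\mathbb R^d$ and $\mathfrak E_h(v)\le M$. This is the budget assumption of [15].

**Theorem 3.1** (G bound; [15, Theorem 4.2]).

$$\big|\sqrt{\mathcal L_h(v)}-\sqrt{\mathcal L(v)}\big|\le C(1+M)\sqrt h.$$

**Theorem 3.2** (BR bound; [15, Theorem 4.3]).

$$\mathcal L(v)\le\frac2{Th}\sum_{i<N}\eta_i(v)+C(1+M^2+R_{\mathscr H}^2)h+\mathcal T(v).$$

Put $\alpha(t)=t/T$, $\beta=1-\alpha$ and $\bar\mu=\int_0^T\mu_t\,dt$.

**Theorem 3.3** (Neural attainability; [15, Theorem 4.4]). *Let $E(u^\star)<\infty$, and fix one of two output forms:*

1. *Soft terminal: $v_h=\mathcal N_h$ and $\delta_h=0$.*
2. *Hard terminal: $v_h=\alpha\widehat g_h+\beta\mathcal N_h$ and $\delta_h=\|\widehat g_h-g\|_{H^2(\mu_T)}$, for a given $\widehat g_h\in C^3(\mathbb R^d)\cap H^3(\bar\mu)$.*

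*For every $h$ as in Section 2.1 there is a finite tanh network $\mathcal N_h$ with two hidden layers such that $\mathfrak E_h(v_h)^2\le C_*(1+\delta_h^2)$ and*

$$\|v_h-u^\star\|_{\mathbb X}^2+\mathcal L(v_h)+\mathcal L_h(v_h)+\frac1{Th}\sum_{i<N}\eta_i(v_h)\le C_*(h+\delta_h^2),$$

*where $C_*=C(1+E(u^\star)^2)$. If $\delta_h\to0$ as $h\to0$, then $E(v_h-u^\star)\to0$. The same holds with one hidden layer.*

### 3.2. Residual consistency and the G bound

*Proof of Theorem 3.1.* By (2.2) and (2.3), $\omega_h(v)+\omega_h(Dv)\le ChM^2$. Hence (2.5) gives $\omega_h(\mathscr H_v)\le Ch(1+M^2)$.

Let $H=D^2v$ and $R=Dv-(Dv)^--H^-(X-X^-)$. On each cell, $R$ starts from zero and satisfies $dR=\mathcal ADv\,dt+(H-H^-)\,dX$. Thus (2.3) gives $\|R\|^2\le Ch^2M^2$.

Subtract from (2.2) Itô's formula for the quadratic Taylor polynomial of $v(t_i)$ at $X_i$. Since $\partial_tv=r-\mathscr H_v$,

$$\begin{aligned}Z_i(v)-hc_i={}&\int_{I_i}\Big[r-\bar r+(1-\varpi)\mathscr H_v^-+\varpi\mathscr H_v^+-\mathscr H_v+\tfrac12a:(H-H^-)\Big]dt\\&+\int_{I_i}R\cdot dX.\end{aligned}$$

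Let $Z$ equal $Z_i(v)$ on $I_i$. A second use of (2.3) gives

$$\|Z/h-\bar r\|^2\le C\big[A_h(v)+\omega_h(\mathscr H_v)+\omega_h(H)+h^{-1}\|R\|^2\big]\le Ch(1+M^2).\tag{3.1}$$

Finally, $\|\bar r-r\|^2\le hM^2$ and $\mathcal L_h(v)=T^{-1}\|Z/h\|^2+\mathcal T(v)$. The triangle inequality finishes the proof. ∎

### 3.3. Heat smoothing and the BR bound

Fix $\kappa=1/(8C_0)$ and let $K_\tau=e^{\kappa\tau\Delta}$. Its kernel $k_\tau(x)$ is a constant multiple of $\tau^{-d/2}e^{-2C_0|x|^2/\tau}$, so (2.1) gives

$$\tau^{n/2}|D^nk_\tau(x-y)|\le C\,p(t,x;t+\tau,y),\qquad n\le2.$$

Let $G\in L^2(\mu_{t+\tau})$. By (2.1), $m(t+\tau,y)$ is at least a positive multiple of $e^{-2C_0|y|^2/\tau}$. Cauchy–Schwarz then shows that $K_\tau G$ is smooth on $\mathbb R^d$. Since $K_\tau$ preserves constants, the Markov property gives, for every square-integrable $\mathcal F_t$-measurable $\xi$,

$$\big(|K_\tau G-\xi|+\sqrt\tau\,|DK_\tau G|+\tau|D^2K_\tau G|\big)(X_t)\le C\,\mathbb E\big[|G(X_{t+\tau})-\xi|\bigm|\mathcal F_t\big].\tag{3.2}$$

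*Proof of Theorem 3.2.* Choose $s\in(t_i+h/2,t_{i+1})$ with $h\,\mathbb E|r_s-c_i|^2\le2\|r-\bar r\|_{I_i}^2$. Set

$$\zeta=K_{s-t_i}\mathcal R(v)(s),\qquad \phi_i=v(t_i)+h\zeta.$$

Let $\Xi$ be the left side of (3.2) for this $\zeta$, with $t=t_i$ and $\xi=c_i$. It is $\mathcal F_{t_i}$-measurable, and $h\,\mathbb E\Xi^2\le C\|r-\bar r\|_{I_i}^2$. Since $\omega_h(J^2v)<\infty$, it follows that $\phi_i\in\mathcal S_i$. The definition of $Z_i$ and the Lipschitz bound on $\mathscr H$ give

$$|Z_i(\phi_i;v(t_{i+1}))|\le|Z_i(v)-hc_i|+C\Xi\,(h+|\Delta X_i|^2)+Ch^2|c_i|.$$

Square, take expectations and sum:

$$\|Z/h\|^2-\frac1h\sum_{i<N}\eta_i(v)\le C\big[\|Z/h-\bar r\|^2+A_h(v)+h^2\|\bar r\|^2\big].$$

By (3.1) and $\|\bar r\|\le\|r\|\le CM+R_{\mathscr H}$, the right side is at most $C(1+M^2+R_{\mathscr H}^2)h$. Conclude with $\|r\|^2\le2\|Z/h\|^2+Ch(1+M^2)$. ∎

### 3.4. Quantitative neural attainability

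For $\gamma\in H^2(\mu_T)$, put $z_\gamma(t)=K_{T-t}\gamma$, so that $\partial_tz_\gamma=-\kappa\Delta z_\gamma$. Section 3.5 proves the following.

**Proposition 3.4** (Linear estimates). *If $E(f)<\infty$, $j_t=J^2f(t,X_t)$ and $0<s<s'\le T$, then*

$$\mathbb E|j_{s'}-j_s|^2\le C\big(1+\log(s'/s)\big)E_{(s,s')}(f)^2.\tag{3.3}$$

*For $\gamma\in H^2(\mu_T)$, the function $z_\gamma$ has terminal trace $\gamma$ and*

$$E(z_\gamma)\le C\|\gamma\|_{H^2(\mu_T)}.\tag{3.4}$$

Averaging (3.3) over one endpoint gives

$$\sup_{h\le t\le T}\|f(t)\|_{H^2(\mu_t)}\le C_hE_{(h,T)}(f).\tag{3.5}$$

Taking $f=u^\star$ and $f=\alpha\widehat g_h$ shows that $g,\widehat g_h\in H^2(\mu_T)$.

Define a smoothing operator and a norm by

$$SF(t)=K_\tau F(t+\tau),\quad\tau=h\beta(t),\qquad d_h(f)=E(f)+\max_{0\le i\le N}\|J^2f(t_i)\|_{L^2(\mu_{t_i})}.$$

The operator $S$ preserves terminal values and uses only the values of $F$ on $[h,T]$. The semigroup property gives $Sz_\gamma=z_\gamma$.

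**Lemma 3.5.** *Let $E(f)<\infty$. Then $E(Sf-f)\to0$ as $h\to0$, and*

$$E(Sf)^2+h^{-1}\omega_h(J^2Sf)\le CE_{(h,T)}(f)^2,\qquad d_h(Sf)\le C_hE_{(h,T)}(f),\tag{3.6}$$

$$\|SF-F\|^2\le Ch(1+E(f)^2)\qquad\text{for }F=J^2f\text{ and }F=\mathscr H_f.\tag{3.7}$$

*Proof.* The map $t\mapsto t+\tau$ has slope at least $1/2$, and $\tau\ge h/2$ on $I_0$. Hence (3.2) with $\xi=0$ gives

$$\|SF\|+\sqrt h\,\|DSF\|_{I_0}\le C\|F\|_{(h,T)}.\tag{3.8}$$

For smooth $f$, and then by density,

$$DSf=SDf,\qquad \partial_tSf=S\big[\partial_tf-\tfrac hT(\partial_tf+\kappa\Delta f)\big].\tag{3.9}$$

This bounds $E(Sf)$. With (3.2) and (3.5) it also bounds $d_h(Sf)$. For continuous compactly supported $F$ we have $SF\to F$ uniformly. By (3.8), $S\to I$ strongly on $L^2(\nu)$, and so $E(Sf-f)\to0$.

Since $\omega_h(J^2\,\cdot)\le Cd_h(\cdot)^2$, it suffices to bound $\omega_h(J^2Sf)$ for $f\in C_c^\infty$. By (3.3), the cells with $i\ge1$ contribute at most $ChE(Sf)^2$. On the first cell, (3.8) and (3.9) give

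$$\|DJ^2Sf\|_{I_0}+\sqrt h\,\|\mathcal AJ^2Sf\|_{I_0}\le CE_{(h,T)}(f).$$

Now (2.2) and (2.3) complete (3.6).

For (3.7), take $\xi=F(t,X_t)$ in (3.2):

$$\|SF-F\|^2\le C\int_0^T\mathbb E|F(t+\tau,X_{t+\tau})-F(t,X_t)|^2dt.$$

Let $F=J^2f$ and apply (3.3). For $t\ge h$ the logarithm is bounded, and Fubini's theorem gives a contribution of at most $ChE(f)^2$. The same bound holds for $t<h$, because $\int_0^h(1+\log(2h/t))\,dt\le Ch$. The case $F=\mathscr H_f$ follows from (2.4). ∎

*Proof of Theorem 3.3.* *The target.* Write $u=u^\star$. Let $\gamma=0$ in the soft case and $\gamma=\widehat g_h-g$ in the hard case. Set

$$U=Su,\qquad V=U+z_\gamma=S(u+z_\gamma).$$

Since $\partial_tu=-\mathscr H_u$, (3.7)–(3.9) give

$$\|U-u\|_{\mathbb X}^2\le C_*h.\tag{3.10}$$

*Network realization.* Choose $u_n\in C_c^\infty$ with $E_{(h,T)}(u_n-u)\to0$. In the soft case, $Q_n=Su_n$ lies in $C_b^\infty([0,T]\times\mathbb R^d)$ and tends to $V$ in $d_h$, by (3.6).

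In the hard case, cut off and mollify $\widehat g_h$ to obtain $g_n\in C_c^\infty$ converging to it in $H^3(\bar\mu)$. Then $\alpha g_n\to\alpha\widehat g_h$ in $E$. By (3.5) and $\alpha(0)=0$, this convergence also holds in $d_h$. By (3.5) again, $\gamma_n=g_n-u_n(T)\to\gamma$ in $H^2(\mu_T)$. Thus (3.4) and (3.6) give

$$V_n:=S(u_n+z_{\gamma_n})\to V\quad\text{in }d_h.$$

The function $V_n-\alpha g_n$ is in $C_b^\infty$ and vanishes at $T$. It therefore equals $\beta Q_n$ with $Q_n\in C_b^\infty$, and $\alpha\widehat g_h+\beta Q_n\to V$ in $d_h$.

In either case, extend $Q_n$ to $C_b^3(\mathbb R^{1+d})$. Apply Hornik's theorem with the sum of $\nu$ and the laws of $(t_i,X_i)$, $0\le i\le N$. This approximates $Q_n$ in $d_h$ by networks $\mathcal N$ with one hidden layer. A second layer can be added, since $\varepsilon^{-1}\tanh(\varepsilon\mathcal N)\to\mathcal N$ in $C_b^3$. We obtain an output of the required form with

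$$v_h=U+z_\gamma+e,\qquad d_h(e)^2\le h.$$

*The budget and the losses.* By (3.4), (3.6) and (3.10),

$$\|v_h-u\|_{\mathbb X}^2+\mathcal T(v_h)\le C_*(h+\delta_h^2),$$

$$E(f)^2+h^{-1}\omega_h(J^2f)\le C_*(1+\delta_h^2)\qquad\text{for }f=U,\ z_\gamma,\ v_h.$$

Since $\|\mathcal R(f)\|\le C\|f-u\|_{\mathbb X}$, the first line bounds $\mathcal L(v_h)$. Next write

$$\mathcal R(v_h)=Y+\mathcal R(U)+\partial_te,\qquad Y=\mathscr H_{v_h}-\mathscr H_U-\kappa\Delta z_\gamma.$$

The second line and (2.5) give $\omega_h(Y)\le C_*h(1+\delta_h^2)$. The projection property and (3.10) then yield

$$A_h(v_h)\le\|\mathcal R(v_h)-Y^-\|^2\le C_*h(1+\delta_h^2).$$

This proves the bound on $\mathfrak E_h(v_h)$. Theorem 3.1 now bounds $\mathcal L_h(v_h)$, which dominates $(Th)^{-1}\sum_i\eta_i(v_h)$. Finally, $E(v_h-u)\le E(Su-u)+C\delta_h+\sqrt h$. ∎

### 3.5. A comparable weight and the linear estimates

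Fix $I=(s,s')$ with $0<s<s'\le\min\{2s,T\}$. Proposition 3.4 reduces to two inequalities for $f\in C_c^\infty(\mathbb R^{1+d})$ and $G\in C_c^\infty(\mathbb R^d)$:

$$\mathbb E|Df(s',X_{s'})-Df(s,X_s)|^2\le C\|f\|_{\mathbb X,I}^2,\tag{3.11}$$

$$\|Dz_G\|_{(T/2,T)}^2\le C\,\mathbb E|G(X_T)|^2.\tag{3.12}$$

Indeed, (3.11) extends by density to all $f$ with $\|f\|_{\mathbb X}<\infty$. Apply it to the components of $Df$, and use (2.2)–(2.3) for the lower-order parts of the jet. This gives (3.3) when $s'\le2s$. A general interval splits into at most $1+\log_2(s'/s)$ such intervals, and Cauchy–Schwarz gives (3.3).

For $\gamma\in C_c^\infty$, (3.2) bounds $\|J^2z_\gamma\|$ and $\|D^3z_\gamma\|_{(0,T/2)}$ by $C\|\gamma\|_{H^2(\mu_T)}$. Inequality (3.12), applied to the entries of $D^2\gamma$, bounds the rest of $\|D^3z_\gamma\|$. The heat equation bounds the time derivatives. Density then gives (3.4) and the terminal value in general.

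In proving (3.11) and (3.12) we may assume $a,b\in C_b^\infty$. Mollifying the coefficients preserves their constants, and the diffusions converge by Gronwall's inequality. Both inequalities involve only expectations of bounded continuous functions, so they pass to the limit. Thus $q=\log m$ is smooth for $t>0$, and the forward equation reads

$$\partial_tm=\operatorname{div}(m\mathbf J),\qquad \mathbf J=\tfrac12aDq-\tilde b.\tag{3.13}$$

Gaussian bounds imply a Harnack inequality [4], and a sharp Harnack inequality can be differentiated into a Li–Yau inequality [2, Theorem 4.6]. Ours has a multiplicative constant, which prevents differentiation. The Hopf–Lax envelope [3, Section 3.3] removes that constant.

**Lemma 3.6** (Comparable weight). *There is a locally Lipschitz function $\varphi$ on $\bar I\times\mathbb R^d$ with*

$$|\varphi-q|\le C,\qquad \partial_t\varphi\ge\kappa(1+|D\varphi|^2)\quad\text{a.e.}$$

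*Proof.* Let $s\le t<t+\tau\le s'$ and $\varepsilon=\tau/(2C_0^2)$, so that $\varepsilon<t$. For all $x_0,x,y$, (2.1) gives

$$p(t-\varepsilon,x_0;t,y)\le C\tau^{-d/2}e^{-2C_0|x_0-y|^2/\tau}\le Ce^{2C_0|x-y|^2/\tau}\,p(t-\varepsilon,x_0;t+\tau,x).$$

Integrating against $\mu_{t-\varepsilon}(dx_0)$ yields $q(t,y)\le q(t+\tau,x)+|x-y|^2/(4\kappa\tau)+C$. Therefore

$$\varphi_0(t,x)=\sup_{0\le\tau\le t-s,\ \xi\in\mathbb R^d}\Big\{q(t-\tau,x-\tau\xi)-\frac{\tau|\xi|^2}{4\kappa}\Big\}$$

satisfies $q\le\varphi_0\le q+C$.

Let $(t,x)$ range over a compact set. Only pairs $(\tau,\xi)$ with value at least $q(t,x)$ matter. For these, $\tau\xi$ is bounded because $q$ is bounded above. Local Lipschitz continuity of $q$ then gives $\tau|\xi|^2\le C'\tau(1+|\xi|)$, with $C'$ depending on the compact set. So $\xi$ may be restricted to a ball. Writing $\tau=\vartheta(t-s)$ with $\vartheta\in[0,1]$ exhibits $\varphi_0$ locally as a supremum of uniformly Lipschitz functions.

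Convexity of $|\cdot|^2$ gives $\varphi_0(t+\varepsilon,x+\varepsilon\xi)\ge\varphi_0(t,x)-\varepsilon|\xi|^2/(4\kappa)$ for all $\xi$ and small $\varepsilon>0$. At a point of differentiability, take $\xi=-2\kappa D\varphi_0$ and let $\varepsilon\downarrow0$. This gives $\partial_t\varphi_0\ge\kappa|D\varphi_0|^2$. Set $\varphi=\varphi_0+\kappa t$. ∎

*Proof of (3.12).* We use an exponentially weighted energy, as in [1]. Take $I=(T/2,T)$, $z=z_G$ and a spatial cutoff $\chi\ge0$. Then

$$\frac d{dt}\int\chi z^2e^\varphi dx=\int\chi e^\varphi\big[z^2\partial_t\varphi+2\kappa z\,Dz\cdot D\varphi+2\kappa|Dz|^2\big]dx+2\kappa\int e^\varphi z\,Dz\cdot D\chi\,dx.$$

By Lemma 3.6, the bracket is at least $\kappa|Dz|^2$ and $e^\varphi$ is comparable to $m$. Integrate over $I$, and let $\chi\uparrow1$ with $\|D\chi\|_\infty\to0$. ∎

For (3.11) we need a Hardy inequality. Hardy estimates also appear in [11, Section 6.5]. The proof below uses Moser's device of taking a small power of a positive solution [12].

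**Lemma 3.7** (Hardy inequality). *Let $F,\Phi,\Phi_0$ be smooth and bounded on $\bar I\times\mathbb R^d$, with $DF$ bounded. If $F(s')=0$ and $\partial_tF=\operatorname{div}\Phi+\Phi_0$, then*

$$\|F\,Dq\|_I\le C\big(\|DF\|_I+\|\Phi\|_I+\|\Phi_0\|_I\big).$$

*Proof.* We may assume compact spatial support. Otherwise apply that case to $(\chi F,\chi\Phi,\chi\Phi_0-D\chi\cdot\Phi)$ and use Fatou's lemma.

For $0<\theta\le1/2$, the weight $w=e^{\theta q+(1-\theta)\varphi}$ is comparable to $m$. By (3.13) and integration by parts,

$$\begin{aligned}\frac d{dt}\int F^2w\,dx={}&(1-\theta)\int F^2w\big[\partial_t\varphi+\theta\,\mathbf J\cdot D(q-\varphi)\big]dx\\&-2\int w\big[\theta F\,\mathbf J\cdot DF+(DF+FD\log w)\cdot\Phi-F\Phi_0\big]dx.\end{aligned}$$

Put $\Theta=1+|Dq|+|D\varphi|$ and $Y=|DF|+|\Phi|+|\Phi_0|$. Ellipticity gives

$$\mathbf J\cdot D(q-\varphi)\ge\tfrac\lambda4|Dq|^2-C(1+|D\varphi|^2).$$

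By Lemma 3.6, the first bracket is therefore at least $c\Theta^2$ for a small fixed $\theta$. The second has absolute value at most $C(|F|\Theta Y+Y^2)$. Young's inequality yields

$$\frac d{dt}\int F^2w\,dx\ge c\int F^2\Theta^2w\,dx-C\int Y^2w\,dx.$$

The left side has a nonpositive integral over $I$, because $F(s')=0$. ∎

*Proof of (3.11).* Put $Q=\mathcal Af$ and fix a coordinate $k$. Then $\mathcal AD_kf=D_kQ-\frac12D_ka:D^2f$. By (2.2) and (2.3), it suffices to prove

$$\mathbb E\Sigma^2\le C\|Q\|_I^2,\qquad \Sigma=\int_ID_kQ(t,X_t)\,dt.$$

This is a nonstationary analogue of the Kipnis–Varadhan variance bound [8]. Related estimates in other norms appear in [9].

Let $F(t,x)=\mathbb E\big[\int_t^{s'}D_kQ(t',X_{t'})\,dt'\mid X_t=x\big]$. It is smooth with bounded derivatives, vanishes at $s'$, and solves

$$\partial_tF=-\tfrac12\operatorname{div}(aDF)-D_kQ-\tilde b\cdot DF.$$

Lemma 3.7 gives $\|F\,Dq\|_I\le C(\|DF\|_I+\|Q\|_I)$. Itô's formula gives $\Sigma=F(s,X_s)+\int_IDF\cdot a^{1/2}dW$, so $\lambda\|DF\|_I^2\le\mathbb E\Sigma^2$. Expand $\Sigma^2$, use the Markov property and integrate by parts:

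$$\begin{aligned}\mathbb E\Sigma^2&=2\int_I\!\int mF\,D_kQ\,dx\,dt=-2\int_I\!\int mQ\,(D_kF+FD_kq)\,dx\,dt\\&\le C\|Q\|_I\big((\mathbb E\Sigma^2)^{1/2}+\|Q\|_I\big).\end{aligned}$$

Since $\Sigma$ is bounded, Young's inequality gives the claim. This completes the proof of Proposition 3.4. ∎

## 4. Conclusions

The three main theorems of [15] follow from Itô's formula, Gaussian bounds and qualitative network approximation, for every initial law and both terminal representations. Weighted maximal regularity is not needed as an input.

We have not revisited the Hölder refinement [15, Corollary 4.5] or the sufficient conditions for $E(u^\star)<\infty$. Turning the loss bounds into solution errors for arbitrary outputs still requires a residual stability estimate, such as those of [11].
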